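# How Long a Baguette? Embedding Crosstalk and the Length Generalization Horizon of Max-Margin Direct Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, Çakar and Pehlevan observed that on transitive inference with $B$ branches of depth $D$, models without reasoning traces lose length generalization as $B$ grows. We determine how far margin maximization can take their simplified model, a ReLU network with uniform attention over fixed Gaussian embeddings of dimension $H$. We fix a training distance $k\ge400$ (or $k\ge3$ with an output bias) and a depth $D\ge(k+1)^2$, and let $B,H\to\infty$ with $H/(BD)\to\psi$ large. Every asymptotically max-margin network then has a *horizon* of order $H/(BD)$. It accepts almost all true relations at much shorter distances and rejects almost all of them at much longer distances. In this regime the threshold for length generalization is therefore $H\asymp BD^2$, a factor $D$ beyond the point at which the embeddings become nearly orthogonal. The cause is the remaining crosstalk: with exactly orthonormal embeddings, max-margin networks generalize at every fixed depth as $B\to\infty$.

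## 1 Introduction

A model that has learned short inferences may or may not be able to chain them. Tong, Çakar and Pehlevan [1] relate this ability to the *breadth* and *depth* of a task. In their transitive inference (TI) task, a direct prediction (DP) model fails on long distances as the number of branches grows, almost entirely through false negatives. A model supplied with a reasoning trace (RT) does not.

Their account of this failure is heuristic. They take the max-margin solution as a description of the trained network and neglect overlaps between embeddings, which are small when $H\gg BD$. A rough estimate then gives a test accuracy of order $B^{-2}$. This leaves open whether the failure is forced by the margin objective, or whether better optimization would remove it.

We answer this question for broad tasks with matching upper and lower bounds. Under the assumptions of Theorem 2.1, asymptotically max-margin networks generalize to distances of order $H/(BD)$ and no further, however many neurons they have. Breadth matters because each added branch contributes crosstalk, which neurons exploit by changing sign along a branch.

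### 1.1 Related work

The closest work is [1]. Its Proposition B.1 characterizes maximizers of the *average* margin among neurons with equal coordinate magnitudes and no crosstalk. We use the strict margin, remove both restrictions, and account for the limited training distance. Max-margin solutions arise as limits of weakly regularized training [2]. Identifying their neurons through a dual certificate follows [3].

Lippl et al. [4] and Cheng and Lippl [5] solve kernel models of TI on an ordered list with exchangeable item representations. The preprint [6] shows that long chains force small margins in embeddings of inference graphs. Vural et al. [7] study how non-orthogonal embeddings affect the capacity for factual recall. We know of no earlier result that derives a length generalization threshold from embedding crosstalk.

The mechanism is a version of the Imry–Ma argument that weak disorder destroys order in low dimension [8], made rigorous for lattice systems in [9]. Here the disorder couples all pairs of symbols, and the optimization is over whole networks under hard constraints. Our proof uses quiet planting [10] in its spectral form [11], below the threshold of [12]. It also uses transport inequalities [13, 14] to control a data-dependent choice by its information content, in the spirit of [15].

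## 2 Transitive inference

### 2.1 Task

There are $V=BD$ symbols $u=(n,i)$, with branch $n\in[B]$ and position $i\in[D]$. A *pair* consists of symbols $(n,i)$ and $(n',j)$ with $i<j$, and its distance is $j-i$. It is *true*, with label $y=1$, if $n=n'$. Otherwise it is *false*, with $y=-1$. Pairs at distance at most $k$ form the training set, and the rest form the test set.

### 2.2 Model

Symbols have independent fixed embeddings $\mathbf x_u\sim\mathcal N(0,I_H)$. With uniform attention, the DP model of [1] is

$$f(u,v)=\sum_l r_l\,\phi\Big(\mathbf w_l\cdot\frac{\mathbf x_u+\mathbf x_v}{2}\Big),\qquad \phi(a)=\max(a,0).$$

Its margin is $\min_{\rm train}yf\big/\sum_l|r_l||\mathbf w_l|$. We also treat the variant that adds an unpenalized constant to $f$, called an *output bias*.

A sequence of networks, chosen as measurable functions of the embeddings, is *asymptotically max-margin* if its margin, divided by the supremum over all widths, tends to 1 in probability. This includes the max-margin networks with $H$ neurons (Section A.4).

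Let $\mathrm{FNR}_t$ be the fraction of true pairs at distance at most $t$ with $f\le0$. Let $\mathrm{FPR}_t$ be the fraction of false pairs at distance at most $t$ with $f\ge0$.

### 2.3 Results

**Theorem 2.1.** *Fix $k\ge400$, or $k\ge3$ for the model with an output bias. There are constants $C,\psi_0$, depending only on $k$, with the following property. Fix $D\ge(k+1)^2$, $1\le t<D$ and $\psi\ge\psi_0$. Let $B\to\infty$ with $H/(BD)\to\psi$. Then every asymptotically max-margin sequence satisfies:*

1. *$\limsup\mathbb E\,\mathrm{FNR}_t\le C\sqrt{t/\psi}$.*
2. *For every integer $K\ge2$, if $\psi\ge\psi_1(K,k)$ and $t\ge K^4\lceil\psi\rceil$, then $\liminf\mathbb E\,\mathrm{FNR}_t\ge1-CK^{-1/4}$.*
3. *$\limsup\mathbb E\,\mathrm{FPR}_t\le C\psi^{-1/4}$.*

Training pairs make up at most a fraction $2k/(D-1)$ of each class. Taking $t=D-1$ therefore gives the Gaussian rows of Table 1. The orthonormal row follows from Proposition A.2.

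**Table 1. Class-balanced test accuracy of max-margin DP**, under the assumptions of Theorem 2.1. The limit $B\to\infty$ is taken first.

| Embeddings | Regime | Accuracy |
|---|---|---|
| Orthonormal | any fixed $D$ | $\to1$ |
| Gaussian | $H\gg BD^2$ | $\to1$ |
| Gaussian | $BD\ll H\ll BD^2$ | $\to1/2$, through false negatives |

The intuition is as follows. A good neuron assigns a sign to each symbol and prefers to keep it constant along a branch. A density $\omega$ of sign changes, or *walls*, reduces the margin in proportion to $\omega$. The freedom to place those walls lets the neuron align with the crosstalk, for a gain of order $\sqrt{\omega/\psi}$. The two effects balance at one wall per $\psi$ positions. Appendix A gives the proof.

**Comparison with reasoning traces.** The simplified RT model of [1] is given a correct trace, so its input is proportional to $\mathbf x_u$ plus the sum of all embeddings on one branch. Every test input is then also a training input [1, Proposition B.4].

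This model can fit as soon as $H\ge BD$. For each branch, use a neuron with $\mathbf w\cdot\mathbf x_u=1$ on that branch and $-D$ elsewhere. Then subtract half of a neuron with $\mathbf w\cdot\mathbf x_u\equiv1$. In the last row of Table 1, max-margin RT is thus perfect while max-margin DP tends to chance.

## 3 Discussion

In the regime we study, the failure of DP is a property of the margin objective. Networks that generalize perfectly exist whenever $H\ge BD$, but beyond the horizon their margin is strictly suboptimal. At fixed $H$ and $D$, the order of the horizon is inversely proportional to breadth.

The result also limits the practice of treating random embeddings as orthogonal. When $H\gg BD$, this approximation predicts the optimal margin accurately. It still predicts the wrong test accuracy throughout $BD\ll H\ll BD^2$.

**Scope and limitations.** We assume uniform attention and analyze global near-optimizers of the margin, with no claim about training dynamics. We locate the horizon up to constants, but do not determine the decay rate beyond it or treat small $\psi$. The constant 400 is not optimized. The experiments of [1] use smaller $k$ without a bias and are not covered.

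## A Theoretical analysis

The analysis has three stages.

1. We describe the networks that are nearly optimal for orthonormal embeddings (A.2).
2. We bound what a neuron can gain from crosstalk, which gives parts 1 and 3 (A.3).
3. We show that long-range correlations would let us beat the optimal margin, which gives part 2 (A.4 and A.5).

We treat the bias-free model first and give the changes for an output bias in A.6. Throughout, $\eta=\psi^{-1/2}$ is small, $C$ depends only on $k$, and $o(1)$ refers to $B\to\infty$ with the other parameters fixed.

### A.1 Networks as measures

On $\mathbb R^V$, put $\langle a,b\rangle=\operatorname{avg}_u a(u)b(u)$ and $\|a\|^2=\langle a,a\rangle$. Euclidean, Frobenius and operator norms are written $|\cdot|$, $|\cdot|_F$ and $|\cdot|_{\rm op}$. Let $X$ have columns $\mathbf x_u/\sqrt H$, and put $\Omega_X=(X^\top X)^{-1}$.

A *neuron* is a sign $\varepsilon$ and a vector $c$ with $\|c\|=1$. A *network* is a finitely supported positive measure $\nu$ on neurons. It has mass $|\nu|$ and parts $\nu_\pm$ according to sign. Define

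$$f_\nu(u,v)=\int\varepsilon\,\phi(c(u)+c(v))\,d\nu,\qquad \operatorname{cost}_X(\nu)=\int\langle c,\Omega_Xc\rangle^{1/2}d\nu .$$

The shortest $\mathbf w$ with $\mathbf w\cdot\mathbf x_u/2=c(u)$ for all $u$ has squared length $(4V/H)\langle c,\Omega_Xc\rangle$. Say that $\nu$ *fits* if $yf_\nu\ge1$ on the training set. Maximizing the margin is then equivalent to minimizing the cost among fitting networks. Call the infimum $R(X)$. After rescaling, an asymptotically max-margin sequence fits and has cost $R(X)+o(1)$ in probability.

Set

$$\gamma=p=\sqrt2-1,\qquad\rho=1+\gamma/2,\qquad R_0=(1+\rho)/\gamma .$$

The *reference network* $\nu_0$ puts mass $\frac1{p(1-p)}$ on positive neurons that are constant on each branch, independently equal to $+1$ with probability $p$ and to $-1$ otherwise. It puts mass $\frac1{1-p}-\frac12$ on the negative neuron $c\equiv1$. Direct computation gives $f_{\nu_0}=y$ on all pairs and $|\nu_0|=R_0$.

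### A.2 Max-margin structure

We certify that $\nu_0$ has nearly minimal mass. Since $D\ge(k+1)^2$, the number $D-2k-1$ is a sum of terms equal to $k$ or $k+1$. Use these as the middle interval lengths in two partitions of $[D]$. The first partition starts with length $k$ and ends with $k+1$, and the second does the reverse. Their cuts are disjoint, so any two adjacent positions share an interval.

For a symmetric function $f$ and an interval $I$ of either partition, put

$$\Lambda_I(f)=\operatorname*{avg}_{i\ne j\in I}\Big[\operatorname*{avg}_n f((n,i),(n,j))-\rho\operatorname*{avg}_{n,n'}f((n,i),(n',j))\Big],\qquad\Lambda=\sum_I\frac{|I|}{2D}\Lambda_I .$$

Write $\Lambda(c)$ for the value at $f=\phi(c(u)+c(v))$. The *deficit* of a neuron is $d=\gamma-\varepsilon\Lambda(c)$. Since $\Lambda(y)=1+\rho-2\rho/B$,

$$\gamma(|\nu|-R_0)+2\rho/B=\int d\,d\nu+\Lambda(f_\nu-y).\tag{1}$$

If $\nu$ fits, the last term is at least $1/C$ times the average of $|f_\nu+1|$ over false pairs at distance one.

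Put $\sigma=\operatorname{sign}c\in\{\pm1\}^V$ for a positive neuron, and $\sigma\equiv1$ for a negative one. Let $\delta=c-\sigma$. Let $\omega V$ be the number of walls, meaning adjacent symbols on a branch where $\sigma$ differs. Let $\alpha_i$ be the fraction of branches with $\sigma(n,i)=1$.

**Proposition A.1.** *Every neuron satisfies $\|\delta\|^2+\omega\le Cd$. Every positive neuron also satisfies $\operatorname{avg}_i(\alpha_i-p)^2\le Cd$.*

*Proof.* For $\tau>0$, let $P_i$ and $Q_i$ be the fractions of branches with $c(n,i)>\tau$ and with $c(n,i)<-\tau$. Let $W_{ij}$ be the fraction with both $c(n,i)>\tau$ and $c(n,j)<-\tau$. The identity $\phi(a+b)=a_++b_+-\min(a_+,b_-)-\min(a_-,b_+)$ gives

$$\Lambda_I(c)=\int_0^\infty\operatorname*{avg}_{i\ne j\in I}\big[-\gamma P_i+2\rho P_iQ_j-2W_{ij}\big]d\tau.\tag{2}$$

*Positive neurons.* Subtracting the bracket from $\gamma(P_i+Q_j)$ leaves

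$$\gamma(\sqrt2P_i-Q_j)^2+\gamma(2P_i+Q_j)(1-P_i-Q_j)+2W_{ij}\ \ge\ \gamma(\sqrt2P_i-Q_j)^2+\tfrac12W_{ij},$$

because $P_i+Q_j-1\le W_{ij}$. Hence $d$ is at least $\gamma(1-\operatorname{avg}|c|)=\gamma\|\delta\|^2/2$ plus the weighted integral of the right side.

Let $\beta_i$ be the fraction of branches with $|c(n,i)|\le\frac12$, so that $\operatorname{avg}\beta_i\le4\|\delta\|^2$. For $\tau<\frac12$, the signs at $i$ and $j$ differ on at most a fraction $T=\beta_i+\beta_j+W_{ij}+W_{ji}$ of the branches. Moreover,

$$(1+\sqrt2)|\alpha_i-p|=|\sqrt2\alpha_i-(1-\alpha_i)|\le|\sqrt2P_i-Q_j|+CT .$$

Integrating over $\tau<\frac12$ proves both claims.

*Negative neurons.* Let $P,Q$ be the averages of $P_i,Q_i$ over $I$. Put $S=P+Q$ and $\kappa=|I|/(|I|-1)$. The function $ab/(a+b)$ is concave, and is at least $ab$ when $a+b\le1$. Apply this to the fractions within one branch, and then to those within one position:

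$$\operatorname*{avg}_{i\ne j}W_{ij}\le\kappa\frac{PQ}S,\qquad\operatorname*{avg}_{i\ne j}P_iQ_j\ge\kappa PQ-(\kappa-1)\frac{PQ}S.\tag{3}$$

As $\kappa-1\le1/399$, the negative of the integrand in (2) is at most

$$\gamma P+\frac{2PQ}S-2\rho PQ+\frac{2+2\rho}{399}Q\ \le\ \gamma S+g(S,Q)-0.003\,Q,$$

where $g(S,Q)=Q(1.6-2\rho S)-2Q^2(1/S-\rho)$.

Let $\lambda=\min\big(0.064,\ \sup\{Q(\tau):\rho S(\tau)\le0.8\}\big)$. We claim that for every $\tau$,

$$g(S,Q)\le\hat g(S):=\min\{0.32\,S,\ \lambda(1.6-2.387\,S)\}.$$

Suppose first that $a=\rho S\le0.8$. Maximizing over $Q$ gives $g\le S(0.8-a)^2/(2(1-a))\le0.32S$. The middle expression is also at most $0.064(1.6-2a)$, since $a(0.8-a)/(1-a)\le(1-\sqrt{0.2})^2$. Together with $g\le Q(1.6-2a)$, this proves the claim in this case.

Suppose next that $\rho S>0.8$. Then $Q\ge\lambda$, since $Q$ and $S$ both decrease with $\tau$. For $\lambda'\in\{0,\lambda\}$,

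$$g(S,Q)-g(S,\lambda')=(Q-\lambda')\big[1.6-2\rho S+2(Q+\lambda')(\rho-1/S)\big].$$

The bracket is negative if $\rho S\le1$, and is at most $-0.4+\gamma\lambda'<0$ otherwise. So $g\le0$ and $g\le g(S,\lambda)$. Now $2(\rho-1/S)\le\gamma S$ and $2\rho-0.064\gamma>2.387$ finish the claim.

Let $c^*$ be the decreasing rearrangement on $(0,1)$ of $|c|$ restricted to positions in $I$. Let $\|c\|_I$ be its $L^2$ norm. Then

$$\int_0^\infty\big(\gamma S+\hat g(S)\big)d\tau=\int_0^1c^*\,(\gamma+\hat g')\le\|c\|_I\,\|\gamma+\hat g'\|_{L^2}.$$

The derivative $\hat g'$ takes the values $0.32$ and $-2.387\lambda$, and has mean $-0.787\lambda$. Therefore

$$\|\gamma+\hat g'\|_{L^2}^2=\gamma^2+\lambda\big[0.512-0.787(2\gamma-2.387\lambda)\big]\le\gamma^2 .$$

Averaging over $I$ gives $d\ge0.003\operatorname{avg}c_-$. Since $W_{ij}\le Q_j$, equation (2) also gives $d\ge\gamma(1-\operatorname{avg}c_+)-2\operatorname{avg}c_-$. Hence $\|\delta\|^2=2(1-\operatorname{avg}c_++\operatorname{avg}c_-)\le Cd$. ∎

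A nearly optimal network is thus governed by the sign correlations of its positive neurons. Define

$$z(u)=\mathbf 1[\sigma(u)=1]-p,\qquad\Gamma(u,v)=\int z(u)z(v)\,d\nu_+,$$

$$m(u)=\int z(u)\,d\nu_+,\qquad e(u)=\int|\delta(u)|\,d\nu .$$

We will repeatedly use that the blocks of a positive semidefinite matrix satisfy

$$|\Sigma_{12}|_F^2\le|\Sigma_{11}|_F\,|\Sigma_{22}|_F.\tag{4}$$

**Proposition A.2.** *Suppose $\nu$ fits and $|\nu|\le R_0+\zeta$, where $1/B\le\zeta\le1$. Then:*

*(a) $\int d\,d\nu\le C\zeta$, $\|e\|\le C\sqrt\zeta$ and $|\nu_+|\ge\frac12$.*

*(b) $\operatorname{avg}|m|$ and $\operatorname{avg}_{i,n,n'}|\Gamma((n,i),(n',i))|$ are at most $C\sqrt\zeta$.*

*(c) On either class of pairs at distance at most $t$, the average of $|f_\nu+1-2\Gamma|$ is at most $C\sqrt\zeta$.*

*(d) $\mathrm{FNR}_t\le Ct\zeta$ and $\mathrm{FPR}_t\le C\sqrt\zeta$.*

*Proof.* (a) The first two bounds follow from (1) and Proposition A.1. Averaging $f_\nu\ge1$ over true pairs with the weights of $\Lambda$ gives $1\le2|\nu_+|$.

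(b) Since $\phi(\sigma(u)+\sigma(v))=2(z(u)+p)(z(v)+p)$, the function $f_\nu+1$ differs by at most $e(u)+e(v)$ from

$$F(u,v)=2\Gamma(u,v)+2p\,m(u)+2p\,m(v)+F_0,$$

where $F_0$ is a bounded constant. By (1), the average of $|F|$ over false pairs at distance one is at most $C\sqrt\zeta$. Moving $v$ one step along its branch changes $F$ by $C\zeta$ on average. So the same bound holds over symbols $u,v$ at equal positions, where the diagonal contributes $C/B$.

Now average $F$ over all $v$ at the position $i$ of $u$. The terms involving $v$ are bounded by $C\int|\alpha_i-p|\,d\nu_+$. Hence $\operatorname{avg}_u|2p\,m(u)+F_0|\le C\sqrt\zeta$. Averaging over $u$ as well gives $|F_0|\le C\sqrt\zeta$. The bounds on $m$ and $\Gamma$ follow in turn.

(c) There are at least $Dt/2$ pairs of positions at distance at most $t$, and each position lies in at most $2t$ of them. So (c) follows from the bounds on $e$, $m$ and $F_0$.

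(d) Let $(u,v)$ be true, and let $u^+$ be the successor of $u$. As $f_\nu(u,u^+)\ge1$,

$$f_\nu(u,v)\ge1-e(u^+)-e(v)-2\,\nu\{\sigma(u^+)\ne\sigma(v)\}.$$

Each $e$ term exceeds $\frac14$ on at most a fraction $C\zeta$ of the pairs. The last term has average at most $Ct\zeta$, because a wall lies within at most $t^2$ pairs. Markov's inequality bounds $\mathrm{FNR}_t$. By (4) and (b), the average of $\Gamma^2$ over false pairs at distance at most $t$ is at most $C\sqrt\zeta$. With (c), this bounds $\mathrm{FPR}_t$. ∎

For orthonormal embeddings, cost equals mass. Part (d) then applies to max-margin networks with $\zeta=1/B$, which proves the first row of Table 1.

### A.3 Generalization below the horizon

We use three standard facts [16, 17].

- The extreme singular values of $X$ tend to $1\pm\eta$.
- For fixed $b$ with $\|b\|=1$, the form $\langle b,\Omega_Xb\rangle$ is distributed as $H/\chi^2_{H-V+1}$.
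- For a symmetric set $T$ of radius $r$ and Gaussian width $w(T)$, with probability at least $1-2e^{-a^2}$, we have $\sup_{b\in T}\big||Xb|-|b|\big|\le C(w(T)+ar)/\sqrt H$.

Put $\Omega'_X=\Omega_X-\frac\psi{\psi-1}I$. By the second fact and polarization,

$$\mathbb E|\langle a,\Omega'_Xb\rangle|\to0\quad\text{uniformly over deterministic unit vectors }a,b.\tag{5}$$

Let $\mathsf P_0$ average over branches at each position, and let $\mathsf P_\perp=I-\mathsf P_0$. For a set $S$ of positions, let $c_S$ equal $c$ on $S$ and zero elsewhere.

**Proposition A.3.** *With probability tending to one, for every neuron, every $\mathsf P\in\{I,\mathsf P_0,\mathsf P_\perp\}$ and every partition of $[D]$ into sets $S$,*

$$\sum_S|\langle\mathsf Pc_S,\Omega'_X\mathsf Pc_S\rangle|\le C\eta\big(\sqrt{d+1/D}+\eta\big).$$

*Proof.* Let $\Delta=X^\top X-I$. With high probability, $|\Delta|_{\rm op}\le3\eta$ and $|\Omega'_X+\Delta|_{\rm op}\le C\eta^2$. So it suffices to treat $\Delta$. Replacing $c$ by $\sigma$ changes the sum by at most $6\eta\|\delta\|$.

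Fix $S$ and the number of walls. Put $v=B|S|$ and $N=\omega V+B$. Listed branch by branch, $\sigma_S$ has at most $N$ sign changes. Rounding their locations to a grid of mesh $\lceil\epsilon^2v/4N\rceil$ gives a cover of radius $\epsilon\sqrt v$ and size $(C/\epsilon)^{2N}$. By Dudley's entropy bound, the set of such vectors $\mathsf P\sigma_S$ has Gaussian width at most $C\sqrt{Nv}$. The third fact, with $a=\sqrt B$, gives

$$|\langle\mathsf P\sigma_S,\Delta\mathsf P\sigma_S\rangle|\le C\frac vV\sqrt{\frac NH}\le C\frac{|S|}D\,\eta\sqrt{\omega+1/D}.$$

Take a union bound over $S,N,\mathsf P$, sum over the partition, and apply Proposition A.1. ∎

*Proof of Theorem 2.1, parts 1 and 3.* By (5), $R(X)\le\operatorname{cost}_X(\nu_0)\le R_0+C\eta^2$ with high probability. The given network therefore has $|\nu|\le C$. Put $x=(|\nu|-R_0)_+$. By (1), $\int d\,d\nu\le\gamma x+o(1)$. Proposition A.3 and Cauchy–Schwarz give

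$$R_0+C\eta^2+o(1)\ge\operatorname{cost}_X(\nu)\ge|\nu|-C\eta\big(\sqrt{x+1/D}+\eta\big).$$

It follows that, with high probability,

$$|\nu|\le R_0+\zeta,\qquad\zeta=C(\eta^2+\eta/\sqrt D).\tag{6}$$

Proposition A.2(d) gives $\mathrm{FPR}_t\le C\psi^{-1/4}$. Since $t<D$, it also gives $\mathrm{FNR}_t\le C(t/\psi+\sqrt{t/\psi})$. As $\mathrm{FNR}_t\le1$, part 1 follows. ∎

### A.4 Repair, sampling and planting

Say that $\nu$ *fits up to* $h\ge0$ if $yf_\nu(u,v)\ge1-h(u)-h(v)$ on the training set.

**Proposition A.4.** *If $\nu$ fits up to $h$, then adding a network of mass $C\|h\|$ makes it fit.*

*Proof.* Put $\tilde h(n,i)=\max_j2^{-|i-j|/k}h(n,j)$. Then $\|\tilde h\|\le C\|h\|$, and $\tilde h$ changes by at most a factor 2 across a true training pair.

Put mass $8\|\tilde h\|$ on positive neurons obtained from $\tilde h/\|\tilde h\|$ by one fair sign per branch. Put mass $10\|\tilde h\|$ on negative neurons obtained by one fair sign per symbol. Let $a=\max(\tilde h(u),\tilde h(v))$. The first part outputs at least $6a$ on true training pairs and exactly $4a$ on false ones. The second outputs $-5a$ on both. Twice this network suffices. ∎

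**Proposition A.5.** *Let $\hat\mu$ consist of $M$ independent draws from $\mu/|\mu|$, each with mass $|\mu|/M$. Then $|f_{\hat\mu}-f_\mu|(u,v)\le h(u)+h(v)$ for some $h$ with $\mathbb E\|h\|\le C|\mu|\sqrt{\log V/M}$.*

*Proof.* The least such $\|h\|$ is a norm of $f_{\hat\mu}-f_\mu$, so we may symmetrize with Rademacher signs. Given the draws, put $b(u)=(\sum_lc_l(u)^2)^{1/2}$, so that $\|b\|=\sqrt M$. The signed sum at $(u,v)$ is sub-Gaussian with scale $b(u)+b(v)$. All these sums are therefore bounded by $Z\,(b(u)+b(v))$, with $\mathbb EZ\le C\sqrt{\log V}$. ∎

From now on $M=\lceil\log^2B\rceil$. By Hoeffding's inequality, the repair network can itself be replaced by $O(\log B)$ samples with doubled mass. Sampling and repair thus give asymptotically max-margin networks with $O(\log^2B)$ neurons. In particular, max-margin networks of width $H$ are asymptotically max-margin.

The last tool says that a Gaussian matrix can be stretched in a few random directions while staying close to a Gaussian matrix.

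**Proposition A.6.** *Let $G$ be $H\times N$ with independent $\mathcal N(0,1/H)$ entries, where $N/H$ has a limit in $(0,1)$. Let $\Pi$ be an independent uniformly random orthogonal projection of rank $M=o(N)$, and let $0\le\theta\le\frac14\sqrt{N/H}$. Then $G'=G(I+\theta\Pi)$ can be coupled with a copy $G''$ of $G$ so that $|G'-G''|_{\rm op}\to0$ in probability.*

*Proof.* Let $g_1\in\mathbb R^H$ and $g_2\in\mathbb R^N$ be independent standard Gaussians. Slepian's comparison gives

$$\sqrt H\,\mathbb E|G'|_{\rm op}\le\mathbb E\sup_b\big(|g_1||b|+g_2\cdot b\big),$$

where $b=(I+\theta\Pi)v$ and $|v|=1$. With $\alpha=|\Pi v|^2$, the expression is at most

$$|g_1|(1+2\theta\alpha)+|g_2|(1-\alpha/2)+2|\Pi g_2|.$$

Since $2\theta\sqrt H\le\sqrt N/2$, we obtain $\mathbb E|G'|_{\rm op}\le1+\sqrt{N/H}+o(1)$. By Gaussian concentration, this bound also holds in probability.

Next, $G'G'^\top-GG^\top$ is positive semidefinite of rank at most $M$. So the singular values satisfy $s_i(G')\ge s_i(G)$, and $s_i(G')\le s_{i-M}(G)$ for $i>M$. By the Marchenko–Pastur law and convergence of the extreme singular values, both ordered lists converge uniformly to the same continuous quantile function.

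Both matrices have laws invariant under left and right rotations. Keep the singular vectors of $G'$, and replace its singular values by those of an independent copy of $G$. The result is $G''$. ∎

### A.5 Failure beyond the horizon

We cut the branches into segments and reconnect them at random. This gives many TI tasks on the same embeddings, and their solutions are all nearly optimal for the original task. If these solutions had long-range correlations, their neurons would be diverse enough to align with random directions. Stretching those directions would lower the optimal cost, which Proposition A.6 forbids.

We may assume that $K$ is large, and we take $\psi$ large in terms of $K$. As $D>t\ge\psi$, (6) holds with $\zeta=C\eta^2$.

We adopt two conventions on events of probability $o(1)$. We replace the given network by $\nu_0$ when it fails to fit or to satisfy (6). We replace $\Omega$ by $I$ when a singular value leaves $[1-2\eta,1+2\eta]$. Costs are then at most a constant times mass, so these events contribute $o(1)$ to expectations.

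Let $q$ be the expected average of $|\Gamma|$ over true pairs at distance at most $t$. By Proposition A.2(c) and Markov's inequality, it suffices to prove

$$q\le CK^{-1/4}+o(1).\tag{7}$$

We use the quadratic cost $\operatorname{qcost}_X(\nu)=\frac12\int(1+\langle c,\Omega_Xc\rangle)\,d\nu$. It exceeds the cost by $\frac12\int(\langle c,\Omega_Xc\rangle^{1/2}-1)^2d\nu$. Let $Y$ be a Gaussian embedding matrix, and let $\nu$ be the given network for $Y$. Proposition A.3 yields

$$\mathbb E\operatorname{qcost}_Y(\nu)\le\mathbb ER(Y)+C\eta^4+o(1).\tag{8}$$

**Step 1: Reconnect the branches.** Put $s=K\lceil\psi\rceil$ and $L=K^2s$, so that $t\ge KL$. Independently of $Y$, draw a *layout* $\mathcal L$ as follows.

- Tile the integers by alternating *buffers* of length $s$ and *cores* of length $L-s$. Shift the tiling by a uniform multiple of $s$ modulo $L$.
- Tile the integers by intervals of length $2t$, with an independent uniform shift. Their intersections with $[D]$ are the *windows*.
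- Choose a uniform *anchor* position in each window.

Give every core and buffer $I$ an independent uniform permutation $\pi_I$ of $[B]$. For $i\in I$, move column $(n,i)$ of $Y$ to $(\pi_I(n),i)$, and call the result $X$. Then $X$ is Gaussian and independent of $(\mathcal L,\pi)$.

For $l\in[s]$, attach the first $l$ positions of each buffer to the core on its left, and the rest to the core on its right. Define $c^l(\pi_I(n),i)=c(n,i)$ whenever $i$ lies in or is attached to core $I$. Let $\nu'$ be the image of $\nu$ under $c\mapsto c^l$, averaged over $l$.

For fixed $l$, the image satisfies every training constraint within one enlarged core. A training pair is split for at most $k$ values of $l$, and only if it lies within distance $k$ of a buffer. Such positions form at most a fraction $C/K^2$ of $[D]$.

On a split pair, the output has magnitude at most $C+e^l(u)+e^l(v)$, where $e^l$ is the correspondingly permuted $e$. At each position only two permutations occur, so $\|\max_le^l\|\le C\eta$. Hence $\nu'$ fits up to some $h$ with

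$$\|h\|\le C(K^{-1}+\eta)/s\le C\eta^2K^{-2}.\tag{9}$$

To compute the cost, move $c^l$ back to the column order of $Y$. The resulting vector $\tilde c$ equals $c$ on cores. On each of the two pieces of a buffer, it is $c$ with branches permuted by $\pi_{\rm core}^{-1}\pi_{\rm buffer}$. These permutations are independent and uniform given $(Y,\mathcal L)$. So $\tilde c$ has mean $c-\mathsf P_\perp c_S$, where $S$ is the set of buffer positions.

Its covariance between any two positions is a multiple of $I_B-\mathbf 1\mathbf 1^\top/B$, with coefficient at most $2D$ in magnitude. By (5), the covariance contributes $o(1)$ to $\mathbb E_\pi\langle\tilde c,\Omega'_Y\tilde c\rangle$, uniformly in $c$.

We have $\|\tilde c\|=\|c\|$, and the $K^2$ possible sets $S$ partition $[D]$. The mean change in $\langle c,\Omega_Yc\rangle$ is therefore

$$K^{-2}\Big(\sum_S\langle\mathsf P_\perp c_S,\Omega'_Y\mathsf P_\perp c_S\rangle-2\langle\mathsf P_\perp c,\Omega'_Yc\rangle\Big)+o(1).$$

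The last inner product is a linear combination of the quadratic forms of $c$, $\mathsf P_0c$ and $\mathsf P_\perp c$. Proposition A.3 now gives

$$\mathbb E\operatorname{qcost}_X(\nu')\le\mathbb E\operatorname{qcost}_Y(\nu)+C\eta^2K^{-2}+o(1).\tag{10}$$

**Step 2: Record the correlations.** Call a core *usable* if it lies inside one window. There are at most $3D/t$ windows, so usable cores cover all but a fraction $C/K$ of the positions. Their number $J$ lies between $D/2L$ and $2D/L$. Put $N=BJ$.

For a symbol $v$, let $v^*$ be the symbol on its branch at the anchor of its window. If $v$ is uniform, then so is $v^*$. Any position within distance $t$ of $v$ is its anchor with probability at least $1/4t$. Hence

$$\mathbb E\operatorname{avg}_v|\Gamma(v^*,v)|\ge q/4.$$

Split each usable core into cells of length $\lceil\psi/K\rceil$, with one possibly shorter. There are at most $CK^4$ cells per core. Let $v^\circ$ be the first symbol on the branch of $v$ in its cell. The wall density bound shows that $|\Gamma(v^*,v)-\Gamma(v^*,v^\circ)|$ has average at most $C/K$.

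For $v=(n,i)$ in a usable core $I$, define

$$\Phi(\pi_I(n),i)=\operatorname{sign}\Gamma(v^*,v^\circ)\in\{\pm1\}.$$

Given the layout, $\Phi$ is described by $CK^4N$ bits. For $g\in\mathbb R^N$, define $a_g(n,i)=g(I,n)\Phi(n,i)$ on each usable core $I$, and zero elsewhere. These vectors form an $N$-dimensional subspace $U$, and $g\mapsto a_g$ is a multiple of an isometry.

Draw $c$ from $\nu_+/|\nu_+|$, and put $c'=c^l$ for uniform $l$. Given $c$, draw independent signs $\xi(u)$ with means $z(u)$ for all symbols at anchors. Define $A\in\{\pm1\}^N$ by $A(I,\pi_I(n))=\xi(v^*)$, where $v$ is any symbol of branch $n$ in $I$.

Since $c=2z+2p-1+\delta$, the conditional mean of $\xi(v^*)c(v)$ is

$$|\nu_+|^{-1}\big[2\Gamma(v^*,v)+(2p-1)m(v^*)+O(e(v))\big].$$

Multiply by the recorded sign and average over $v$. Proposition A.2 gives

$$\mathbb E\langle a_A,c'\rangle\ge q/C-C/K.\tag{11}$$

**Step 3: The signs are almost uniform.** Let $\mathcal G=(\mathcal L,X,\Phi)$, and write $\operatorname{Ent}$ for entropy in bits. Fix the layout. Take $T=K^5$ copies $A^1,\dots,A^T$ that are conditionally independent given $(X,\pi)$. By subadditivity and the size of $\Phi$,

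$$T\operatorname{Ent}(A\mid X,\Phi)\ge\operatorname{Ent}(A^1,\dots,A^T\mid X)-CK^4N.\tag{12}$$

On a core $I$, the copies assign a word in $\{\pm1\}^T$ to each branch. Let $\mathcal M_I$ be the number of distinct rearrangements of this list of $B$ words. The arrays $(\xi^1,\dots,\xi^T)$ take at most $2^{3TV/t}$ values, and $\pi$ is uniform given $X$. By a union bound over these arrays, each value of $(A^1,\dots,A^T)$ has conditional probability at most $2^{3TV/t}\prod_I\mathcal M_I^{-1}$. Thus

$$\operatorname{Ent}(A^1,\dots,A^T\mid X)\ge\sum_I\mathbb E\log_2\mathcal M_I-3TV/t.\tag{13}$$

Let $\chi_I$ be the probability that two uniform branches carry the same word. By Stirling's formula, $B^{-1}\log_2\mathcal M_I$ equals the empirical entropy of the list up to $o(1)$. This entropy is at least $-\log_2\chi_I$.

Distinct symbols $u,u'$ at one anchor receive the same word with probability

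$$\Big(\frac{1+\Gamma(u,u')/|\nu_+|}2\Big)^T\le2^{-T}+2|\Gamma(u,u')|.$$

Jensen's inequality therefore gives

$$\mathbb E[-\log_2\chi_I]\ge T-2^{T+1}\big(1/B+2\,\mathbb E\operatorname{avg}_{u,u'}|\Gamma(u,u')|\big).$$

Averaged over usable cores and layouts, the last expectation is at most $C\eta$ by Proposition A.2(b). Combining this with (12) and (13), the expected entropy missing from $A$ given $\mathcal G$, per coordinate, is at most

$$CK^4/T+CL/t+C2^T\eta+o(1)\le C/K.$$

Marton's inequality [13] couples any law on $\{\pm1\}^N$ to the uniform law with expected fraction of disagreements at most $\sqrt{\mathrm{KL}/2N}$. Applying it given $\mathcal G$ yields a conditionally uniform $A^\circ$ with $\mathbb E\|a_A-a_{A^\circ}\|\le CK^{-1/4}$.

Multiply the coordinates of $A^\circ$ by absolute values of independent standard Gaussians to obtain $g$. Given $\mathcal G$, the vector $g$ is standard Gaussian. Also $\mathbb E\|a_g\|^2\le1$, and $\mathbb E\langle a_g,c'\rangle=\sqrt{2/\pi}\,\mathbb E\langle a_{A^\circ},c'\rangle$. So $\hat a=a_g/\|a_g\|$ is conditionally uniform on the unit sphere of $U$. By (11) and Cauchy–Schwarz,

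$$\mathbb E\langle\hat a,c'\rangle^2\ge q_*^2,\qquad q_*=(q/C-CK^{-1/4})_+.\tag{14}$$

**Step 4: Decouple the embeddings from $U$.** Talagrand's inequality [14] couples any law to the standard Gaussian with expected squared distance at most $2\,\mathrm{KL}$. Given the layout, the mutual information between $X$ and $\Phi$ is at most $CK^4N\le CKV/\psi$. So there is a matrix $X^\circ$, Gaussian given $(\mathcal L,\Phi)$, with

$$\mathbb E|X-X^\circ|_F^2\le CK\eta^4 .$$

We draw $X^\circ$ conditionally independently of all other variables given $\mathcal G$.

Put $\Sigma=\int cc^\top d\nu'$. Replacing $X$ by $X^\circ$ changes $\operatorname{qcost}(\nu')$ by $\operatorname{tr}[(\Omega_{X^\circ}-\Omega_X)\Sigma]/2V$. The part $\mathsf P_0\Sigma\mathsf P_0$ contributes $o(1)$ by (5), since $\mathsf P_0$ has fixed rank.

For the rest, note that $\mathsf P_\perp c=2\mathsf P_\perp z+\mathsf P_\perp\delta$, with $\mathsf P_\perp z=0$ for negative neurons. Permuting branches preserves the Frobenius norms of the equal-position blocks of $\Gamma$. So Proposition A.2 and (4) give $|\mathsf P_\perp\Sigma\mathsf P_\perp|_F\le CV\eta^{1/2}$. Another use of (4) gives $|\Sigma-\mathsf P_0\Sigma\mathsf P_0|_F\le CV\eta^{1/4}$.

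With high probability $|\Omega_{X^\circ}-\Omega_X|_F\le C|X^\circ-X|_F$. Hence

$$\mathbb E\operatorname{qcost}_{X^\circ}(\nu')\le\mathbb E\operatorname{qcost}_X(\nu')+C\sqrt K\eta^{9/4}+o(1).\tag{15}$$

**Step 5: Plant.** Let $\mu=\mathbb E[\nu'\mid\mathcal G]$. It fits up to $\mathbb E[h\mid\mathcal G]$, and $\mathbb E\operatorname{qcost}_{X^\circ}(\mu)=\mathbb E\operatorname{qcost}_{X^\circ}(\nu')$. Since $|\nu_+|\ge\frac12$, the measure $\mu$ dominates half the conditional law of $c'$.

On that part of $\mu$, use the coupling (14). On the remainder, use an independent uniform direction in $U$. Given $\mathcal G$, draw $M$ independent neurons $c_l$ from $\mu/|\mu|$, together with their directions $\hat a_l$. Let $\hat\mu$ be the sampled network, and let $\Pi$ project onto the span of the directions. Then

$$\mathbb E\big[|\mu|\,\|\Pi c_l\|^2\big]\ge q_*^2/2 .$$

Put $\theta=\frac14\sqrt{V/(2LH)}$, which is of order $\eta^2K^{-3/2}$, and set $X'=X^\circ(I+\theta\Pi)$. With high probability, $\Omega_{X'}=(I+\theta\Pi)^{-1}\Omega_{X^\circ}(I+\theta\Pi)^{-1}$ and $|\Omega_{X^\circ}-I|_{\rm op}\le C\eta$. Then every neuron satisfies

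$$\langle c,\Omega_{X'}c\rangle\le\langle c,\Omega_{X^\circ}c\rangle-2\theta\|\Pi c\|^2+C\theta\eta .$$

Repair $\hat\mu$ using (9) and Propositions A.4 and A.5. Together with (8), (10) and (15), this gives

$$\mathbb ER(X')\le\mathbb ER(Y)-\tfrac12\theta q_*^2+C\big(\eta^2K^{-2}+\sqrt K\eta^{9/4}+\theta\eta\big)+o(1).\tag{16}$$

Given $(\mathcal L,\Phi)$, the matrix $X^\circ$ is Gaussian and $\Pi$ is an independent uniform projection inside $U$. Moreover $\theta\le\frac14\sqrt{N/H}$. Apply Proposition A.6 on $U$, leaving the independent restriction to $U^\perp$ unchanged. This shows that $X'$ is within $o(1)$ in operator norm of a copy of $Y$.

Such a perturbation changes all costs by a factor $1+o(1)$, so $\mathbb ER(X')=\mathbb ER(Y)+o(1)$. Dividing (16) by $\theta$ gives

$$q_*^2\le C\big(K^{-1/2}+K^2\eta^{1/4}\big)+o(1).$$

For $\psi\ge\psi_1(K,k)$ this implies (7), and part 2 follows. ∎

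### A.6 The model with an output bias

Let $k\ge3$, and take $\rho=1$, $\gamma=p=\frac12$ and $R_0=4$. The reference network has mass 4 on positive neurons with one fair sign per branch, and bias $-3$. Since $\Lambda$ vanishes on constants, (1) still holds. The bracket in (2) becomes $2P_iQ_j-2W_{ij}$.

For positive neurons, subtracting this bracket from $\frac12(P_i+Q_j)$ leaves

$$\tfrac12(P_i-Q_j)^2+\tfrac12(P_i+Q_j)(1-P_i-Q_j)+2W_{ij}\ge\tfrac12(P_i-Q_j)^2+W_{ij}.$$

The proof of Proposition A.1 then applies with $\sqrt2$ replaced by 1.

For negative neurons, (3) and $PQ\le S^2/4$ bound the negative of the integrand by $(\kappa-\frac12)S-\kappa S^2/2$. The positive part of its derivative has squared $L^2$ norm $(\kappa-\frac12)^3/(3\kappa)\le2/9$, since $\kappa\le\frac32$. The rearrangement argument gives $d\ge\frac12-\sqrt{2/9}>0$, so Proposition A.1 holds for these neurons too.

It follows that $|\nu_-|\le C\zeta$, while (1) gives $|\nu|\ge4-4/B$. Hence $|\nu_+|\ge\frac12$ for small $\zeta$, which is the only case in which that bound is used.

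Finally, averaging the training constraints over each class shows that the bias has magnitude at most $2|\nu|$. It is absorbed into $F_0$ in Proposition A.2 and into the bound on split pairs in Step 1. Reconnecting and sampling keep the bias, and conditional expectation averages it. The remaining arguments are unchanged, which completes the proof of Theorem 2.1. ∎
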